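\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb,enumitem}
\usepackage[margin=2.2cm]{geometry}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\numberwithin{equation}{section}
\setlist[enumerate]{label=(\roman*)}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{fact}[theorem]{Fact}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\zer}{\operatorname{zer}}
\newcommand{\gra}{\operatorname{gra}}
\newcommand{\Fix}{\operatorname{Fix}}
\newcommand{\Id}{\operatorname{Id}}
\newcommand{\J}{\operatorname{J}}
\newcommand{\weakly}{\rightharpoonup}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\NN}{\mathbb{N}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\abs}[1]{\left|#1\right|}
\newcommand{\norm}[1]{\left\lVert#1\right\rVert}
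\newcommand{\innp}[1]{\left\langle#1\right\rangle}

\title{Necessary and Sufficient Conditions for the Weak Convergence\\ of Generalized Proximal Point Algorithms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
We determine exactly when the generalized proximal point algorithm, with relaxation parameters $\lambda_k\in[0,2]$, stepsizes $c_k$ and summable perturbations, converges weakly for every maximally monotone operator with a zero. The criterion applies to all bounded and to all monotone stepsize sequences. For bounded stepsizes it is $\sum_k\lambda_k(2-\lambda_k)c_k^2=\infty$. For stepsizes increasing to infinity, a second condition is needed, which plane rotations do not detect. For instance, if $c_k=k+1$, then convergence is guaranteed when $2-\lambda_k\sim1/k$ and can fail when $2-\lambda_k\sim1/(k\log k)$. We also characterize the relaxation sequences that work for all stepsizes bounded away from zero, and we obtain a last-iterate residual bound that is optimal up to an absolute constant.
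\end{abstract}

\section{Introduction}

In all that follows, $\NN=\{0,1,2,\ldots\}$,
\[
\boxed{\ \text{$\HH$ is a real Hilbert space, and $A:\HH\to2^{\HH}$ is maximally monotone with $\zer A\neq\varnothing$.}\ }
\]
The proximal point algorithm \cite{Ro76} approximates a zero of $A$ by iterating the resolvents $\J_{cA}=(\Id+cA)^{-1}$. Ouyang \cite{Ou21} brought many of its variants into the single scheme
\begin{equation}\label{eq:scheme}
\boxed{\ (\forall k\in\NN)\quad x_{k+1}=\alpha_ku+\beta_kx_k+\gamma_k\J_{c_kA}x_k+\delta_ke_k,\ }
\end{equation}
where $u,x_0,e_k\in\HH$, $c_k>0$, and $\alpha_k,\beta_k,\gamma_k,\delta_k\in\RR$. Let $\lambda_k$ be the point of $[0,2]$ nearest to $\gamma_k$, and set $\tau_k:=\lambda_k(2-\lambda_k)$. We assume that
\begin{equation}\label{eq:standing}
\sum_{k\in\NN}\big(\abs{\alpha_k}+\abs{1-\beta_k-\gamma_k}+\abs{\gamma_k-\lambda_k}+\norm{\delta_ke_k}\big)<\infty.
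\end{equation}
This follows from the standing hypotheses of the weak convergence theorem \cite[Theorem~4.1]{Ou21}; see Remark~\ref{rem:compare}. We call a sequence $(\lambda_k,c_k)_{k\in\NN}$ \emph{admissible} if $(x_k)_{k\in\NN}$ converges weakly to a zero of $A$ for every $\HH$, every $A$, and every choice of the remaining data compatible with \eqref{eq:standing}.

Admissibility is known in the following situations (see also \cite[Theorem~5.1]{Co24} for a recent account).
\begin{enumerate}
\item $\lambda_k\equiv1$ and $\sum_kc_k^2=\infty$. This is due to Br\'ezis and Lions \cite{BL78}; Rockafellar \cite{Ro76} had assumed $\inf_kc_k>0$. Stochastic versions with rates are given in \cite{CM26}.
\item $\inf_k\tau_k>0$ and $\inf_kc_k>0$ (Eckstein and Bertsekas \cite{EB92}).
\item $\sum_k\tau_k=\infty$ and $(c_k)_{k\in\NN}$ is constant. This is the Krasnosel'ski\u{\i}--Mann theorem \cite{Re79}.
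\item $\sum_k\tau_k=\infty$, $\inf_kc_k>0$, and $\sum_k\abs{c_{k+1}-c_k}<\infty$ (Marino and Xu \cite{MX04}).
\end{enumerate}
The four cases of \cite[Theorem~4.1]{Ou21} carry (ii) and (iv) over to \eqref{eq:scheme}. In all these results, $\lambda_k$ may approach $2$ only if the stepsizes converge to a positive limit.

\emph{Our aim is to find conditions that are both necessary and sufficient, on the whole range $\lambda_k\in[0,2]$.} Set
\[
(\forall n\in\NN)(\forall\mu>0)\quad D_n(\mu):=\sum_{k=0}^n\tau_k\min\Big\{1,\frac{c_k}{\mu}\Big\}^2,
\]
and consider the conditions
\begin{gather}
\sum_{k\in\NN}\tau_k\min\{1,c_k\}^2=\infty,\tag{C1}\label{C1}\\
(\exists N>0)(\exists\varepsilon>0)(\forall m\le n)\qquad\sum_{k=m}^n\lambda_k\ge N\ \Rightarrow\ D_n(c_m)\ge\varepsilon.\tag{C2}\label{C2}
\end{gather}
Our main results are as follows.
\begin{enumerate}
\item[\textbf{R1:}] Suppose that $\sup_{k\le j}c_k/(1+c_j)<\infty$, as is the case for every bounded and every monotone sequence of stepsizes. Then $(\lambda_k,c_k)_{k\in\NN}$ is admissible if and only if \eqref{C1} and \eqref{C2} hold. For bounded stepsizes this reduces to $\sum_k\tau_kc_k^2=\infty$ (Theorem~\ref{thm:main}).
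\item[\textbf{R2:}] Theorem~\ref{thm:relax} characterizes the sequences $(\lambda_k)_{k\in\NN}$ that are admissible together with all stepsizes satisfying $\inf_kc_k>0$. The condition $\sum_k\tau_k=\infty$ is not enough.
\item[\textbf{R3:}] Corollary~\ref{cor:rate} gives the worst-case residual of the last iterate, up to an absolute constant, for arbitrary relaxation parameters and stepsizes.
\end{enumerate}

Section~\ref{sec:prelim} contains auxiliary results. Section~\ref{sec:gppa} supplies the estimates used for sufficiency and the construction used for necessity. The characterizations are proved and compared with earlier work in Section~\ref{sec:conv}.

Our notation follows \cite{BC17}. Weak convergence is denoted by $\weakly$, empty sums are $0$, and empty products are $1$. For $c>0$, $\lambda\in[0,2]$, and $x\in\HH$, we write
\[
r_c(x):=\norm{x-\J_{cA}x},\qquad T_{\lambda,c}:=(1-\lambda)\Id+\lambda\J_{cA},\qquad T_k:=T_{\lambda_k,c_k}.
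\]
We often use that $\min\{\lambda_k,2-\lambda_k\}\le\tau_k\le\min\{1,2\lambda_k\}$.

\section{Preliminaries}\label{sec:prelim}

\subsection*{Maximally monotone operators}

\begin{fact}[see \cite{BC17}]\label{fact:basic}
Let $c>0$ and $\lambda\in[0,2]$.
\begin{enumerate}
\item $\J_{cA}$ and $\Id-\J_{cA}$ are firmly nonexpansive, $T_{\lambda,c}$ is nonexpansive, and $\Fix\J_{cA}=\zer A$ is closed. Moreover, $\big(\J_{cA}x,(x-\J_{cA}x)/c\big)\in\gra A$ for all $x\in\HH$.
\item If $z_j\weakly z$ and $r_c(z_j)\to0$, then $z\in\zer A$.
\item If $(\norm{z_j-p})_{j}$ converges for every $p\in\zer A$ and all weak sequential cluster points of $(z_j)_j$ lie in $\zer A$, then $(z_j)_j$ converges weakly to a point in $\zer A$.
\end{enumerate}
\end{fact}

In particular, $r_c$ is $1$-Lipschitz and $r_c(x)\le\norm{x-p}$ for $p\in\zer A$. The next inequality is also standard.

\begin{lemma}\label{lem:scale}
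For all $c,\mu>0$ and $x\in\HH$, we have $\min\{1,c/\mu\}\,r_\mu(x)\le r_c(x)$.
\end{lemma}

\begin{proof}
Let $w:=x-\J_{cA}x$ and $w':=x-\J_{\mu A}x$. Monotonicity gives $\innp{w-w',w/c-w'/\mu}\le0$. By the Cauchy--Schwarz inequality, $(\norm w-\norm{w'})(\norm w/c-\norm{w'}/\mu)\le0$. Hence one of the two factors is nonnegative.
\end{proof}

\subsection*{Almost monotone families}

\begin{fact}\label{fact:ext}
\begin{enumerate}
\item {\rm(Kirszbraun--Valentine \cite{Va45})} A nonexpansive map from a subset of a Hilbert space into a Hilbert space has a nonexpansive extension to the whole space.
\item {\rm(Minty; see \cite[Chapter~23]{BC17})} If $R:\HH\to\HH$ is nonexpansive, then $\{(y,v):y-v=R(y+v)\}$ is the graph of a maximally monotone operator.
\end{enumerate}
\end{fact}

The next lemma places prescribed points in enlargements, in the sense of \cite{BIS97}, of a maximally monotone operator. It uses the familiar device of adding orthogonal coordinates before extending.

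\begin{lemma}\label{lem:track}
Let $(y_i,v_i)_{i\in I}$ be a family in $\HH\times\HH$ and let $\varepsilon_i\ge0$. Suppose that $\innp{y_i-y_j,v_i-v_j}\ge-\varepsilon_i-\varepsilon_j$ and $\innp{y_i,v_i}\ge0$ for all $i,j\in I$. Then there is a maximally monotone operator $A$ with $0\in\zer A$ such that, for all $i\in I$, $x\in\HH$, $c>0$, and $\lambda\in[0,2]$,
\begin{equation}\label{eq:track}
\norm{T_{\lambda,c}x-\big(y_i-\tfrac{\lambda c}2v_i\big)}^2\le\norm{x-\big(y_i+\tfrac{\lambda c}2v_i\big)}^2+\tfrac14\lambda(2-\lambda)c^2\norm{v_i}^2+4c\,\varepsilon_i.
\end{equation}
\end{lemma}

\begin{proof}
Add the pair $(0,0)$, with tolerance $0$, to the family; the hypotheses are preserved. Let $(g_i)_{i\in I}$ be the standard basis of $\ell^2(I)$. The map $(y_i+v_i,2\sqrt{\varepsilon_i}\,g_i)\mapsto y_i-v_i$ is well defined and nonexpansive on a subset of $\HH\oplus\ell^2(I)$. Extend it, let $R$ be the restriction of the extension to $\HH\oplus\{0\}$, and let $A$ be given by Fact~\ref{fact:ext}(ii). For $(y,v)\in\gra A$,
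\[
\norm{(y-v)-(y_i-v_i)}^2\le\norm{(y+v)-(y_i+v_i)}^2+4\varepsilon_i,
\]
that is, $\innp{y-y_i,v-v_i}\ge-\varepsilon_i$. By maximality, $(0,0)\in\gra A$.

Now write $x=y+cv$ with $(y,v)\in\gra A$, so that $T_{\lambda,c}x=x-\lambda cv$. The left-hand side of \eqref{eq:track} minus the first term on the right equals
\[
-2\lambda c\innp{y-y_i,v-v_i}-\lambda(2-\lambda)c^2\innp{v,v-v_i}.
\]
Since $\innp{v,v-v_i}\ge-\norm{v_i}^2/4$, we obtain \eqref{eq:track}.
\end{proof}

\section{Generalized proximal point algorithms}\label{sec:gppa}

\subsection*{Boundedness and reduction to exact sequences}

We call $(x_k)_{k\ge k_*}$ an \emph{exact sequence} if $x_{k+1}=T_kx_k$ for all $k\ge k_*$. For $k_*=0$ this is an instance of \eqref{eq:scheme}--\eqref{eq:standing}. Put $w_k:=x_k-\J_{c_kA}x_k$. For $p\in\zer A$, expanding the square gives
\begin{equation}\label{eq:fejer}
\norm{x_{k+1}-p}^2=\norm{x_k-p}^2-2\lambda_k\innp{\J_{c_kA}x_k-p,w_k}-\tau_k\norm{w_k}^2,
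\end{equation}
and the inner product is nonnegative. Hence $(\norm{x_k-p})_k$ is nonincreasing, $(w_k)_k$ is bounded, and
\begin{equation}\label{eq:sums}
\sum_{k\ge k_*}\Big(2\lambda_k\innp{\J_{c_kA}x_k-p,w_k}+\tau_k\norm{w_k}^2\Big)\le\norm{x_{k_*}-p}^2.
\end{equation}

The following perturbation argument goes back to \cite[Remark~14]{BL78} and \cite{Le96}; see also \cite[Lemma~3.1]{Ou22}.

\begin{lemma}\label{lem:reduce}
If every exact sequence converges weakly to a point in $\zer A$, then so does every sequence satisfying \eqref{eq:scheme} and \eqref{eq:standing}.
\end{lemma}

\begin{proof}
We have $x_{k+1}=T_kx_k+g_k$, where
\[
g_k:=\alpha_ku+\delta_ke_k-(1-\beta_k-\gamma_k)x_k-(\gamma_k-\lambda_k)(x_k-\J_{c_kA}x_k).
\]
Fix $p\in\zer A$. Then $\norm{g_k}\le a_k(1+\norm{x_k-p})$ with $\sum_ka_k<\infty$, so $1+\norm{x_{k+1}-p}\le(1+a_k)(1+\norm{x_k-p})$. Thus $(x_k)_k$ is bounded and $\Delta_m:=\sum_{k\ge m}\norm{g_k}\to0$.

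The exact sequence that starts from $x_m$ at time $m$ stays within $\Delta_m$ of $(x_k)_{k\ge m}$, and it converges weakly to some $p_m\in\zer A$. Hence $\norm{p_m-p_n}\le\Delta_m+\Delta_n$, and $p_m\to\bar p\in\zer A$. Every weak sequential cluster point of $(x_k)_k$ lies within $\Delta_m$ of $p_m$ for all $m$, so it equals $\bar p$.
\end{proof}

Plane rotations are the classical test case, as in \cite{BL78}.

\begin{example}\label{ex:rot}
Let $\HH=\RR^2$, $\omega>0$, and $A(s,t):=\omega(-t,s)$. Then $\zer A=\{0\}$, the inner product in \eqref{eq:fejer} vanishes, and exact sequences satisfy
\[
r_c(x)^2=\frac{\omega^2c^2}{1+\omega^2c^2}\norm x^2,\qquad\norm{x_{n+1}}^2=\norm{x_0}^2\prod_{k=0}^n\Big(1-\tau_k\frac{\omega^2c_k^2}{1+\omega^2c_k^2}\Big).
\]
All factors are positive. So, for $x_0\ne0$, we have $x_n\to0$ if and only if \eqref{C1} holds.
\end{example}

\subsection*{Asymptotic regularity}

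When both parameters vary, neither $\norm{w_k}$ nor $\norm{w_k}/c_k$ need be monotone. We show that a residual with a fixed index can grow by at most a factor $3$, however many steps are taken. A bound of this kind is used by Santamaria \cite{Sa26} for Douglas--Rachford splitting with fixed stepsizes. Here it comes from a running average of all the points of $\gra A$ visited so far.

\begin{proposition}\label{prop:three}
Let $m\le n$ and $\mu\ge\max\{c_m,\ldots,c_n\}$. Then
\[
(\forall x\in\HH)\quad r_\mu(T_n\cdots T_mx)\le3\,r_\mu(x).
\]
\end{proposition}

\begin{proof}
Replacing $A$ by $\mu A$ and $c_k$ by $c_k/\mu$, we assume that $\mu=1$. Set $z_m:=2\J_Ax-x$ and $z_{k+1}:=T_kz_k$. Then $\norm{T_n\cdots T_mx-z_{n+1}}\le\norm{x-z_m}=2r_1(x)$, so it suffices to prove that $r_1(z_{n+1})\le r_1(x)$.

\emph{Step 1: the averages.} Write $z_k=y_k+c_kv_k$ with $(y_k,v_k)\in\gra A$, and let $\theta_k:=\lambda_kc_k/(1+c_k)\in[0,1]$. Let $\pi_m$ be the unit mass at $(\J_Ax,x-\J_Ax)$. Let $\pi_{k+1}$ be $(1-\theta_k)\pi_k$ plus the mass $\theta_k$ at $(y_k,v_k)$. Each $\pi_k$ is a finitely supported probability measure on $\gra A$. Denote its mean by $(\bar y_k,\bar v_k)$ and put $q_k:=\int\innp{y-\bar y_k,v-\bar v_k}\,d\pi_k(y,v)$. Integrating the monotonicity inequality gives
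\begin{equation}\label{eq:avg}
(\forall(y,v)\in\gra A)\quad q_k+\innp{y-\bar y_k,v-\bar v_k}\ge0,
\end{equation}
and a second integration gives $q_k\ge0$. Furthermore,
\begin{equation}\label{eq:inv}
z_k=\bar y_k-\bar v_k.
\end{equation}
Indeed, this holds for $k=m$, and $(1-\theta_k)z_k+\theta_k(y_k-v_k)=z_k-\theta_k(1+c_k)v_k=z_{k+1}$.

\emph{Step 2: $E_k:=q_k+\norm{\bar v_k}^2$ is nonincreasing.} Put $d_k:=v_k-\bar v_k$ and $g_k:=\innp{y_k-\bar y_k,d_k}$. By \eqref{eq:inv}, $y_k-\bar y_k=-c_kd_k-(1+c_k)\bar v_k$. Hence $(1+c_k)\innp{\bar v_k,d_k}=-g_k-c_k\norm{d_k}^2$. Since $\bar v_{k+1}=\bar v_k+\theta_kd_k$,
\[
\norm{\bar v_{k+1}}^2=\norm{\bar v_k}^2-\frac{2\theta_k}{1+c_k}g_k-\theta_k\frac{(2-\lambda_k)c_k}{1+c_k}\norm{d_k}^2.
\]
The definition of $\pi_{k+1}$ gives $q_{k+1}=(1-\theta_k)q_k+\theta_k(1-\theta_k)g_k$. Therefore
\[
E_{k+1}-E_k\le-\theta_k(q_k+\kappa_kg_k),\quad\text{where}\quad\kappa_k:=\frac{1+(\lambda_k-1)c_k}{1+c_k}\in[0,1].
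\]
The right-hand side is nonpositive, because $q_k\ge0$ and, by \eqref{eq:avg}, $q_k+g_k\ge0$.

\emph{Step 3: conclusion.} Write $z_{n+1}=y+v$ with $(y,v)\in\gra A$. By \eqref{eq:inv}, $y-\bar y_{n+1}=-(v+\bar v_{n+1})$. Thus \eqref{eq:avg} reads $\norm v^2\le E_{n+1}$, and $r_1(z_{n+1})^2\le E_{n+1}\le E_m=r_1(x)^2$.
\end{proof}

\begin{corollary}\label{cor:rate}
Let $(x_k)_{k\in\NN}$ be an exact sequence, let $d$ be the distance from $x_0$ to $\zer A$, and let $\mu\ge\max\{c_0,\ldots,c_n\}$. Then
\[
r_\mu(x_{n+1})^2\le\frac{10\,d^2}{1+\mu^{-2}\sum_{k=0}^n\lambda_k(2-\lambda_k)c_k^2}.
\]
For every such choice of $n$, $\mu$, and the parameters, there is an operator on $\RR^2$ for which the reverse inequality holds with $1/4$ in place of $10$.
\end{corollary}

\begin{proof}
The denominator is $1+D$, where $D:=D_n(\mu)$. By Proposition~\ref{prop:three}, Lemma~\ref{lem:scale}, and \eqref{eq:sums},
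\[
D\,r_\mu(x_{n+1})^2\le9\sum_{k=0}^n\tau_k\frac{c_k^2}{\mu^2}r_\mu(x_k)^2\le9\sum_{k=0}^n\tau_k\norm{w_k}^2\le9d^2.
\]
Adding $r_\mu(x_{n+1})^2\le d^2$ gives the upper bound. In Example~\ref{ex:rot}, choose $t:=\omega^2\mu^2=1/(2+2D)$. Then $r_\mu(x_{n+1})^2\ge\frac t{1+t}(1-tD)d^2\ge d^2/(4+4D)$.
\end{proof}

\subsection*{Weak sequential cluster points}

For unbounded stepsizes we shall only find a small residual shortly after each given iterate. This is enough, because weak convergence to a zero propagates backwards in time.

\begin{proposition}\label{prop:back}
Suppose that $\inf_kc_k>0$, and let $(x_k)_{k\ge k_*}$ be an exact sequence. Suppose that for all large $m$ there is $l(m)\ge m$ such that
\[
B:=\sup_m\sum_{k=m}^{l(m)-1}\lambda_k<\infty\quad\text{and}\quad r_1(x_{l(m)})\to0.
\]
Then $(x_k)_{k\ge k_*}$ converges weakly to a point in $\zer A$.
\end{proposition}

\begin{proof}
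\emph{Step 1: if $k_j\to\infty$, $\lambda_{k_j}>1$, and $x_{k_j+1}\weakly p\in\zer A$, then $x_{k_j}\weakly p$.}
Abbreviate $w^j:=w_{k_j}$, $c^j:=c_{k_j}$, and $y^j:=\J_{c^jA}x_{k_j}-p$. Since $x_{k_j}=x_{k_j+1}+\lambda_{k_j}w^j$, it suffices to show that each weak sequential cluster point $w$ of $(w^j)_j$ is $0$. Passing to a subsequence, assume that $w^j\weakly w$, $\lambda_{k_j}\to\lambda\in[1,2]$, and $1/c^j\to\sigma\in[0,\infty[$.

If $\lambda<2$, then $w^j\to0$ by \eqref{eq:sums}. Let $\lambda=2$. Then $y^j=x_{k_j+1}-p+(\lambda_{k_j}-1)w^j\weakly w$, and $\innp{y^j,w^j}\to0$ by \eqref{eq:sums}. Monotonicity of $A$ gives
\[
\innp{y^j,w^i}+\frac{c^i}{c^j}\innp{y^i,w^j}\le\innp{y^i,w^i}+\frac{c^i}{c^j}\innp{y^j,w^j}.
\]
Letting $j\to\infty$, we get $\innp{w,w^i}+\sigma c^i\innp{y^i,w}\le\innp{y^i,w^i}$. Either $\sigma=0$ or $\sigma c^i\to1$. In both cases, letting $i\to\infty$ yields $w=0$.

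\emph{Step 2: every cluster point is a zero.} Let $x_{m_j}\weakly z$. After passing to a subsequence, $x_{l(m_j)}\weakly p$, and $p\in\zer A$ by Fact~\ref{fact:basic}(ii). The set $I_j:=\{m_j,\ldots,l(m_j)-1\}$ contains at most $B$ indices with $\lambda_k>1$. We may assume that their number $\ell$ does not depend on $j$, and we call them $k_{j,1}<\cdots<k_{j,\ell}$. The other steps have total length
\[
\sum_{k\in I_j,\ \lambda_k\le1}\lambda_k\norm{w_k}\le\Big(B\sum_{k\ge m_j}\tau_k\norm{w_k}^2\Big)^{1/2}\to0.
\]
If $\ell=0$, this gives $z=p$. Otherwise it gives $x_{k_{j,\ell}+1}\weakly p$, so $x_{k_{j,\ell}}\weakly p$ by Step~1. Repeating the argument for $k_{j,\ell-1},\ldots,k_{j,1}$, we again obtain $z=p$. Now apply Fact~\ref{fact:basic}(iii).
\end{proof}

\subsection*{Sequences that do not converge weakly}

As in the example of Genel and Lindenstrauss \cite{GL75}, we first prescribe an orbit and then obtain an operator by extension. The next lemma provides one finite piece of the orbit, made of reflections on the unit sphere. The iterates acquire, and later lose, a component of fixed size along a vector $\xi$. This component alternates in sign, so the midpoints stay almost orthogonal to $\xi$. That will allow us to use the same $\xi$ in infinitely many pieces.

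\begin{lemma}\label{lem:block}
Let $C\ge1$, let $K\ge4C$ and $b>3K^2$ be integers, and let $s_0,\ldots,s_{b-1}>0$. Put $\hat s_i:=\max\{1,s_0,\ldots,s_i\}$. Suppose that $\hat s_i\le C(1+s_i)$ for all $i$, and that $s_i\ge K$ for $i\ge b-3K^2$. Then there are unit vectors $z_0,\ldots,z_b,\xi$ in a finite-dimensional Hilbert space such that
\begin{equation}\label{eq:yv}
y_i:=\frac{z_i+z_{i+1}}2,\qquad v_i:=\frac{z_i-z_{i+1}}{2s_i}\qquad(0\le i<b)
\end{equation}
have the following properties.
\begin{enumerate}
\item $\innp{y_i,v_j}+\innp{y_j,v_i}\le0$, with equality if $i=j$ or $\hat s_i=\hat s_j=1$.
\item $\innp{v_i,z_b}\le0$, $\innp{y_i,z_0}\ge0$, $\innp{z_b,z_0}\ge0$, and $\norm{z_0-y_0}^2\le s_0$.
\item $\xi\perp z_0$, $\xi\perp z_b$, $\abs{\innp{y_i,\xi}}\le2/K$ for all $i$, and $\innp{z_m,\xi}\ge1/(6C)$ for some $m$ with $b-3K^2\le m<b$.
\end{enumerate}
\end{lemma}

\begin{proof}
For any unit vectors $z_0,\ldots,z_b$, define $y_i,v_i$ by \eqref{eq:yv} and set $(y_b,v_b):=(z_b,0)$. Then $\innp{y_i,v_i}=0$. Write $M_{ij}:=-\innp{y_i,v_j}-\innp{y_j,v_i}$ for $0\le i<j\le b$.

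\emph{Step 1: chains.} Given $\omega_0,\ldots,\omega_{b-1}>0$, put $t_i:=\omega_is_i$ and $\rho_i:=(1-t_i)/(1+t_i)$. Let $g_0,\ldots,g_b$ be orthonormal. The \emph{$\omega$-chain stopped at $\sigma\le b$} is defined by
\[
z_0:=g_0,\qquad z_{i+1}:=\rho_iz_i+\sqrt{1-\rho_i^2}\,g_{i+1}\quad(i<\sigma),\qquad z_{i+1}:=z_i\quad(i\ge\sigma).
\]
It satisfies $\innp{z_i,z_j}=\prod_{i\le l<\min\{j,\sigma\}}\rho_l$ for $i\le j$. Since $\frac{1+\rho_i}2=\frac1{1+t_i}$ and $\frac{1-\rho_i}{2s_i}=\frac{\omega_i}{1+t_i}$, its numbers $M_{ij}$ are
\begin{equation}\label{eq:M}
M_{ij}(\omega,\sigma)=
\begin{cases}
\dfrac{\omega_i-\omega_j}{(1+t_i)(1+t_j)}\displaystyle\prod_{i<l<j}\rho_l,&j<\sigma;\\[3ex]
\dfrac{\omega_i}{1+t_i}\displaystyle\prod_{i<l<\sigma}\rho_l,&i<\sigma\le j;\\[3ex]
0,&\sigma\le i.
\end{cases}
\end{equation}

We use two nonincreasing sequences, a fast one and a slow one:
\[
\omega_i:=\min\{1,K/\hat s_i\},\qquad\omega_i':=1/(K\hat s_i).
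\]
Quantities attached to $\omega'$ carry a prime. We have $t_i\le K$ and $t_i'\le\min\{t_i,1/K\}\le\min\{t_i,1/t_i\}$. Also, $1+t_i\ge\omega_i(1+s_i)$. Hence
\begin{equation}\label{eq:dom}
\abs{\rho_i}\le\rho_i'\quad\text{and}\quad1+t_i\ge\omega_i\hat s_i/C.
\end{equation}
In particular, $M_{ij}(\omega',\sigma)\ge0$ for every $\sigma$. Set $f:=b-K+1$, $m:=f-K^2$, and $a:=m-K^2\ge b-3K^2$. For $i\ge a$ we have $K\le s_i\le\hat s_i\le2Cs_i$. Thus $K/(2C)\le t_i\le K$ and $t_i'\ge1/(2CK)$, whence
\begin{equation}\label{eq:window}
(\forall i\ge a)\quad-e^{-2/K}\le\rho_i\le0,\qquad\rho_i'\le e^{-1/(CK)},\qquad1+t_i\ge K/C.
\end{equation}

Let $\vartheta:=1/(9C^2)$. From now on, $(z_i)_i$ denotes the orthogonal direct sum of the following $K+2$ sequences:
\begin{itemize}
\item the $K$ $\omega$-chains stopped at $f,\ldots,b$, each multiplied by $\sqrt{\vartheta/K}$;
\item the two $\omega'$-chains stopped at $f$ and at $b$, each multiplied by $\sqrt{(1-\vartheta)/2}$.
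\end{itemize}
The $z_i$ are unit vectors, and
\begin{equation}\label{eq:mix}
M_{ij}=\frac\vartheta K\sum_{\sigma=f}^bM_{ij}(\omega,\sigma)+\frac{1-\vartheta}2\big(M_{ij}(\omega',f)+M_{ij}(\omega',b)\big).
\end{equation}

\emph{Step 2: $M_{ij}\ge0$.} First consider the terms of \eqref{eq:mix} with $\sigma>j$, which occur only if $j<b$. They vanish unless $\omega_j<\omega_i$. In that case $\omega_j=K/\hat s_j$ and $\omega_j/\omega_i\ge\hat s_i/\hat s_j$, so \eqref{eq:dom} gives
\[
\frac{\omega_i-\omega_j}{(1+t_i)(1+t_j)}\le\frac C{\hat s_i}\cdot\frac CK\Big(1-\frac{\hat s_i}{\hat s_j}\Big)=C^2(\omega_i'-\omega_j').
\]
As $(1+t_i')(1+t_j')\le4$, each of these terms satisfies $\abs{M_{ij}(\omega,\sigma)}\le4C^2M_{ij}(\omega',b)$.

Next let $S$ be the sum of the terms $M_{ij}(\omega,\sigma)$ with $\max\{f,i+1\}\le\sigma\le j$. By \eqref{eq:M} and \eqref{eq:window}, they alternate in sign and decrease in modulus. So $S$ lies between $0$ and the first of them. If $j<f$, then $S=0$. If $i\ge f$, the first term is positive and $S\ge0$. If $i<f\le j$, then \eqref{eq:dom} gives
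\[
\frac{\abs S}K\le\frac C{K\hat s_i}\prod_{i<l<f}\rho_l'\le2C\,M_{ij}(\omega',f).
\]
Since $2C\vartheta\le4C^2\vartheta=4/9\le(1-\vartheta)/2$, we conclude from \eqref{eq:mix} that $M_{ij}\ge0$.

If $\hat s_i=\hat s_j=1$, then $j<f$, $\omega_i=\omega_j$, and $\omega_i'=\omega_j'$, so $M_{ij}=0$. This proves (i). The case $j=b$ gives $\innp{v_i,z_b}\le0$.

\emph{Step 3: the rest of (ii).} In each fast chain, the inner product of the $0$th and $i$th vectors has modulus at most $\prod_{l<\min\{i,f\}}\rho_l'$. This product is the corresponding inner product in the slow chain stopped at $f$. Since $\vartheta\le(1-\vartheta)/2$, we get $\innp{z_i,z_0}\ge0$ for all $i$. Moreover, $\norm{z_0-y_0}^2$ is a convex combination of $t_0/(1+t_0)$ and $t_0'/(1+t_0')$, so it is at most $s_0$.

\emph{Step 4: the vector $\xi$.} Let $\zeta$ be the unit vector obtained by normalizing the component of $z_m$ in the fast chains. Then $\innp{z_m,\zeta}=\sqrt\vartheta=1/(3C)$. By \eqref{eq:window},
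\[
\abs{\innp{z_i,\zeta}}\le\sqrt\vartheta\,e^{-2K}\le\frac1{3K}\quad(i\le a\text{ or }i\ge f),\qquad\abs{\innp{y_i,\zeta}}\le\frac{\sqrt\vartheta}{1+t_i}\le\frac1{3K}\quad(a\le i<f).
\]
Hence $\abs{\innp{y_i,\zeta}}\le1/(3K)$ for every $i$. Let $P$ be the projector onto $\operatorname{span}\{z_0,z_b\}$. We have $0\le\innp{z_0,z_b}\le\prod_{a\le l<f}\rho_l'\le e^{-2K/C}\le1/2$, and therefore
\[
\norm{P\zeta}^2\le2\big(\innp{z_0,\zeta}^2+\innp{z_b,\zeta}^2\big)\le\Big(\frac2{3K}\Big)^2.
\]
Put $\xi:=(\zeta-P\zeta)/\norm{\zeta-P\zeta}$. The denominator lies in $[1/2,1]$. Thus $\abs{\innp{y_i,\xi}}\le2/K$ and $\innp{z_m,\xi}\ge\frac1{3C}-\frac2{3K}\ge\frac1{6C}$.
\end{proof}

\begin{proposition}\label{prop:diverge}
Suppose that $c_k\to\infty$, and that there is $C\ge1$ with $c_k\le Cc_j$ whenever $k\le j$. Suppose that \eqref{C1} holds and \eqref{C2} fails. Then there are a maximally monotone operator $A$ on $\ell^2$ with $0\in\zer A$ and an exact sequence $(x_k)_{k\in\NN}$ that does not converge weakly.
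\end{proposition}

\begin{proof}
There are $m_j\le n_j$ with $\sum_{k=m_j}^{n_j}\lambda_k\to\infty$ and $D_{n_j}(c_{m_j})\to0$. By \eqref{C1}, $D_n(\mu)\to\infty$ for each fixed $\mu$; hence $m_j\to\infty$. For each fixed $t\in\left]0,1\right]$,
\begin{equation}\label{eq:small}
D_{n_j}(tc_{m_j})\le t^{-2}D_{n_j}(c_{m_j})\to0.
\end{equation}
The choice $t=1/C$ gives $\sum_{k=m_j}^{n_j}\tau_k\to0$. So the number of indices $k\in[m_j,n_j]$ with $\lambda_k>1$ tends to infinity.

\emph{Step 1: the blocks.} We define integers $0=k_0<k_1<\cdots$ and numbers $1=\varepsilon_{-1}\ge\varepsilon_0\ge\cdots>0$ recursively. Suppose that $k_\nu$ and $\varepsilon_{\nu-1}$ are known. Put $\eta:=\eta_\nu:=2^{-\nu}/(216C)$ and fix an integer $K\ge\max\{4C,4/\varepsilon_{\nu-1}\}$. For $(m,n)=(m_j,n_j)$, let
\[
\Lambda:=\frac{c_m}{CK},\qquad\mu:=\eta^2\Lambda.
\]
Using \eqref{eq:small}, take $j$ so large that
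\[
m\ge k_\nu,\qquad C/\mu\le\varepsilon_{\nu-1}/2,\qquad D_n(\mu/C)\le\eta^2,
\]
and at least $3K^2$ indices $k\in[m,n]$ have $\lambda_k>1$. Set $k_{\nu+1}:=n+1$, and choose $\varepsilon_\nu\in\left]0,\varepsilon_{\nu-1}\right]$ with
\begin{equation}\label{eq:eps}
\sum_{k=k_\nu}^n2\sqrt{c_k\varepsilon_\nu}\le\eta.
\end{equation}
Let $k'$ be the first index $k\ge k_\nu$ with $c_k>\mu$. Then $k'\le m$, and $c_k\ge\mu/C$ for $k\ge k'$. Hence
\begin{equation}\label{eq:budget}
\sum_{k=k_\nu}^{k'-1}\tau_k\frac{c_k^2}{\mu^2}\le\eta^2\quad\text{and}\quad\sum_{k=k'}^n\tau_k\le\eta^2.
\end{equation}
Form the following list, keeping the order of the indices $k$:
\begin{itemize}
\item $s_0:=\mu/\Lambda=\eta^2$;
\item $s_1,\ldots,s_\ell$ are the numbers $\lambda_kc_k/(2\Lambda)$ with $k_\nu\le k<k'$ and $\lambda_k>0$ (possibly $\ell=0$);
\item $s_{\ell+1},\ldots,s_{b-1}$ are the numbers $c_k/\Lambda$ with $k'\le k\le n$ and $\lambda_k>1$.
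\end{itemize}
Then $s_i\le s_0\le1$ for $i\le\ell$, $\hat s_i\le\max\{1,Cs_i\}$ for all $i$, and the last $3K^2$ entries are at least $c_m/(C\Lambda)=K$. Let $z_i,y_i,v_i,\xi$ be given by Lemma~\ref{lem:block}, in a space $\mathcal E_\nu$.

\emph{Step 2: smoothing the short steps.} The vectors $v_1,\ldots,v_\ell$ may be too large for \eqref{eq:track} to be useful. We replace them by averages like those in Proposition~\ref{prop:three}. Let $G$ be the convex hull of $\{(y_i,v_i):0\le i\le\ell\}$. By the equality case of Lemma~\ref{lem:block}(i), $\innp{y,v}=0$ for all $(y,v)\in G$. Define points of $G$ by $(\bar y_1,\bar v_1):=(y_0,v_0)$ and
\[
(\bar y_{i+1},\bar v_{i+1}):=(1-\theta_i)(\bar y_i,\bar v_i)+\theta_i(y_i,v_i),\qquad\theta_i:=\frac{2s_i}{s_0+s_i}\qquad(1\le i\le\ell).
\]
Let $(\tilde y_i,\tilde v_i)\in G$ be the midpoint of $(\bar y_i,\bar v_i)$ and $(\bar y_{i+1},\bar v_{i+1})$. As in \eqref{eq:inv}, induction gives $z_i=\bar y_i-s_0\bar v_i$ for $1\le i\le\ell+1$. Hence $\bar y_i-y_i=s_0\bar v_i+s_iv_i=(s_0+s_i)\tilde v_i$, and so
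\begin{equation}\label{eq:smooth}
\bar y_i=\tilde y_i+s_i\tilde v_i,\qquad\bar y_{i+1}=\tilde y_i-s_i\tilde v_i\qquad(1\le i\le\ell).
\end{equation}
Since $\tilde y_i\perp\tilde v_i$, the norm $\norm{\bar y_i}$ does not depend on $i$. Since $1=\norm{z_i}^2=\norm{\bar y_i}^2+s_0^2\norm{\bar v_i}^2$, neither does $\norm{\bar v_i}$. Thus $s_0\norm{\bar v_i}=\norm{z_0-y_0}\le\eta$, and
\begin{equation}\label{eq:close}
\norm{\bar y_1-z_0}\le\eta,\qquad\norm{\bar y_{\ell+1}-z_{\ell+1}}\le\eta,\qquad\norm{\tilde v_i/\Lambda}\le1/\mu.
\end{equation}
For $i>\ell$ we have $\norm{v_i/\Lambda}\le1/(s_i\Lambda)\le C/\mu$. Set
\[
\Gamma_\nu:=\{(\tilde y_i,\tilde v_i/\Lambda):1\le i\le\ell\}\cup\{(y_i,v_i/\Lambda):\ell<i<b\}.
\]
The inequalities of Lemma~\ref{lem:block} that hold for all indices pass to convex combinations. Hence $\Gamma_\nu$ is a monotone set, and every $(y,v)\in\Gamma_\nu$ satisfies
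\begin{equation}\label{eq:Gamma}
\innp{y,v}=0,\qquad\innp{v,z_b}\le0\le\innp{y,z_0},\qquad\norm y\le1,\qquad\max\{\norm v,\abs{\innp{y,\xi}}\}\le\frac{\varepsilon_{\nu-1}}2.
\end{equation}

\emph{Step 3: the operator.} In each block, $(\xi,z_0)$ and $(\xi,z_b)$ are orthonormal pairs. So we can embed $\mathcal E_0,\mathcal E_1,\ldots$ successively and isometrically in $\ell^2$ in such a way that:
\begin{itemize}
\item all blocks have the same vector $\xi$;
\item the first vector $z_0$ of block $\nu$, which we call $h_\nu$, is the last vector of block $\nu-1$ when $\nu\ge1$;
\item $\mathcal E_{\nu+1}\cap\{\xi,h_{\nu+1}\}^\perp$ is orthogonal to $\mathcal F_\nu:=\mathcal E_0+\cdots+\mathcal E_\nu$.
\end{itemize}
Let $\nu<\nu'$, $(y,v)\in\Gamma_\nu$, and $(y',v')\in\Gamma_{\nu'}$. Projecting successively onto $\mathcal F_{\nu'-1},\ldots,\mathcal F_\nu$, we find that the projection of $y'$ onto $\mathcal F_\nu$ is
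\[
t\,h_{\nu+1}+\innp{y',\xi}\xi,\quad\text{where}\quad t=\innp{y',h_{\nu'}}\prod_{\nu<l<\nu'}\innp{h_{l+1},h_l}\ge0.
\]
By \eqref{eq:Gamma}, $\innp{y',v}\le\varepsilon_\nu/2$ and $\innp{y,v'}\le\norm{v'}\le\varepsilon_\nu/2$. Therefore $\innp{y-y',v-v'}\ge-\varepsilon_\nu$. Apply Lemma~\ref{lem:track} to the points of all the sets $\Gamma_\nu$, with tolerance $\varepsilon_\nu$ on $\Gamma_\nu$. Let $A$ be the resulting operator.

\emph{Step 4: the exact sequence.} Start from $x_0:=h_0$. Since $0\in\zer A$, we have $\norm{w_k}\le\norm{x_k}\le1$. Put $d_\nu:=\norm{x_{k_\nu}-h_\nu}$ and consider block $\nu$.

By \eqref{eq:close}, $\norm{x_{k_\nu}-\bar y_1}\le d_\nu+\eta$. Let $k_\nu\le k<k'$. If $\lambda_k=0$, then $x_{k+1}=x_k$. Otherwise we apply \eqref{eq:track} with $(\lambda,c)=(\lambda_k,c_k)$ to the corresponding point $(\tilde y_i,\tilde v_i/\Lambda)$. In view of \eqref{eq:eps}--\eqref{eq:close}, this gives
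\[
\norm{x_{k'}-\bar y_{\ell+1}}^2\le(d_\nu+\eta)^2+\tfrac14\eta^2+\eta^2,\quad\text{and hence}\quad\norm{x_{k'}-z_{\ell+1}}\le d_\nu+4\eta.
\]
Now let $k'\le k\le n$. If $\lambda_k\le1$, then $\norm{x_{k+1}-x_k}\le\tau_k$. If $\lambda_k>1$ and $s_i$ is the corresponding entry, then $\norm{x_{k+1}-T_{2,c_k}x_k}\le\tau_k$. So \eqref{eq:track}, with $\lambda=2$ and the point $(y_i,v_i/\Lambda)$, gives
\[
\norm{x_{k+1}-z_{i+1}}\le\norm{x_k-z_i}+2\sqrt{c_k\varepsilon_\nu}+\tau_k.
\]
By \eqref{eq:eps} and \eqref{eq:budget}, each of $z_{\ell+1},\ldots,z_b$ is within $d_\nu+6\eta_\nu$ of some $x_k$ with $k_\nu\le k\le k_{\nu+1}$, and $d_{\nu+1}\le d_\nu+6\eta_\nu$.

Since $d_0=0$ and $\sum_\nu6\eta_\nu=1/(18C)$, all these distances are at most $1/(18C)$. By Lemma~\ref{lem:block}(iii),
\[
\liminf_{k\to\infty}\innp{x_k,\xi}\le\frac1{18C}<\frac1{6C}-\frac1{18C}\le\limsup_{k\to\infty}\innp{x_k,\xi}.
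\]
Hence $(x_k)_{k\in\NN}$ does not converge weakly.
\end{proof}

\section{Convergence of generalized proximal point algorithms}\label{sec:conv}

\subsection*{Weak convergence}

\begin{theorem}\label{thm:main}
Let $\lambda_k\in[0,2]$ and $c_k>0$ for all $k\in\NN$, and suppose that
\begin{equation}\label{eq:Q}
\sup_{k\le j}\frac{c_k}{1+c_j}<\infty.
\end{equation}
Then $(\lambda_k,c_k)_{k\in\NN}$ is admissible if and only if \eqref{C1} and \eqref{C2} hold. If $(c_k)_{k\in\NN}$ is bounded, this is equivalent to $\sum_k\lambda_k(2-\lambda_k)c_k^2=\infty$.
\end{theorem}

\begin{proof}
By Example~\ref{ex:rot}, \eqref{C1} is necessary, so we assume it from now on. By Lemma~\ref{lem:reduce}, admissibility need only be checked on exact sequences $(x_k)_{k\ge k_*}$.

\emph{Case 1: $\mu:=\sup_kc_k<\infty$.} Here \eqref{C1} says that $\sum_k\tau_kc_k^2=\infty$. It implies \eqref{C2}: choose $n_0$ with $D_{n_0}(\mu)\ge1$, and take $N=2(n_0+1)$ and $\varepsilon=1$. Corollary~\ref{cor:rate}, applied from time $k_*$, gives $r_\mu(x_k)\to0$. Weak convergence to a zero follows from Fact~\ref{fact:basic}(ii) and (iii).

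\emph{Case 2: $(c_k)_{k\in\NN}$ is unbounded.} By \eqref{eq:Q}, $c_k\to\infty$. Hence $\inf_kc_k>0$, and there is $C\ge1$ with $c_k\le Cc_j$ for $k\le j$. Proposition~\ref{prop:diverge} shows that \eqref{C2} is necessary.

Conversely, assume \eqref{C2}. By \eqref{C1}, $\sum_k\lambda_k=\infty$. Let $n(m)$ be the least $n\ge m$ with $\sum_{k=m}^n\lambda_k\ge N$, and put $a_{k,m}:=\tau_k\min\{1,c_k/c_m\}^2$. For fixed $k$, $a_{k,m}\to0$ as $m\to\infty$. So $\sum_{k=k_*}^{n(m)}a_{k,m}\ge\varepsilon/2$ for large $m$.

The numbers $r_{c_m}(x_k)$ are bounded, and $a_{k,m}r_{c_m}(x_k)^2\le\tau_k\norm{w_k}^2$ by Lemma~\ref{lem:scale}. By \eqref{eq:sums} and dominated convergence,
\[
\sum_{k\ge k_*}a_{k,m}\,r_{c_m}(x_k)^2\to0\quad\text{as }m\to\infty.
\]
Hence there are indices $k(m)\in[k_*,n(m)]$ with $r_{c_m}(x_{k(m)})\to0$. Set $l(m):=\max\{m,k(m)\}$. If $k(m)<m$, then Lemma~\ref{lem:scale} and Proposition~\ref{prop:three} give
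\[
r_{c_m}(x_m)\le r_{Cc_m}(x_m)\le3r_{Cc_m}(x_{k(m)})\le3C\,r_{c_m}(x_{k(m)}).
\]
In either case, $r_1(x_{l(m)})\le r_{c_m}(x_{l(m)})\le3C\,r_{c_m}(x_{k(m)})$ for large $m$, so $r_1(x_{l(m)})\to0$. Since $l(m)\le n(m)$, we have $\sum_{k=m}^{l(m)-1}\lambda_k<N$. Proposition~\ref{prop:back} completes the proof.
\end{proof}

In part (i) of the next theorem the stepsizes need not satisfy \eqref{eq:Q}.

\begin{theorem}\label{thm:relax}
For a sequence $(\lambda_k)_{k\in\NN}$ in $[0,2]$, the following are equivalent.
\begin{enumerate}
\item $(\lambda_k,c_k)_{k\in\NN}$ is admissible whenever $\inf_kc_k>0$.
\item $(\lambda_k,2^k)_{k\in\NN}$ is admissible.
\item $\sum_k\lambda_k=\infty$, and there are $N,\varepsilon>0$ such that $\sum_{k=m}^n\lambda_k(2-\lambda_k)\ge\varepsilon$ whenever $\sum_{k=m}^n\lambda_k\ge N$.
\end{enumerate}
\end{theorem}

\begin{proof}
(i)$\Rightarrow$(ii): This is a special case.

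(ii)$\Rightarrow$(iii): By Theorem~\ref{thm:main}, \eqref{C1} holds, so $\sum_k\lambda_k=\infty$. Also \eqref{C2} holds, with some constants $N$ and $\varepsilon$. Choose $q\in\NN$ with $4^{-q}\le\varepsilon/2$. If $\sum_{k=m}^n\lambda_k\ge N+2q$, then $\sum_{k=m+q}^n\lambda_k\ge N$, and therefore
\[
\varepsilon\le D_n(2^{m+q})\le\sum_{k<m}4^{k-m-q}+\sum_{k=m}^n\tau_k\le\frac\varepsilon2+\sum_{k=m}^n\tau_k.
\]
So (iii) holds with the constants $N+2q$ and $\varepsilon/2$.

(iii)$\Rightarrow$(i): Consider an exact sequence, and let $n(m)$ be the least $n\ge m$ with $\sum_{k=m}^n\lambda_k\ge N$. There is $l(m)\in[m,n(m)]$ with $\norm{w_{l(m)}}^2\le\varepsilon^{-1}\sum_{k\ge m}\tau_k\norm{w_k}^2$. By \eqref{eq:sums} and Lemma~\ref{lem:scale}, $r_1(x_{l(m)})\to0$. Apply Proposition~\ref{prop:back} and Lemma~\ref{lem:reduce}.
\end{proof}

\begin{example}
Let $\lambda_k=2-\theta_k$ with $\theta_k\in[0,1]$, so that $\theta_k\le\tau_k\le2\theta_k$.
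\begin{enumerate}
\item The choice $\theta_k=1/(k+1)$ is admissible with arbitrary $c_k\in[1,2]$. The choice $\theta_k=(k+1)^{-1/2}$ is admissible with $c_k=(k+1)^{-1/4}$.
\item Let $c_k=(k+1)^s$ with $s>0$. If $a:=\inf_k(k+1)\theta_k>0$, then \eqref{C1} holds and $D_m(c_m)\ge a/(2s+1)$, so the parameters are admissible. If $k\theta_k\to0$, then
\[
D_{2m}(c_m)\le2(m+1)^{-2s}\sum_{k\le2m}\theta_k(k+1)^{2s}\to0,
\]
so they are not. This includes $\theta_k\sim1/(k\log k)$, for which $\sum_k\tau_k=\infty$.
\item If $c_k=2^k$, then no sequence with $\lambda_k\to2$ is admissible, however slowly it converges.
\end{enumerate}
\end{example}

\begin{remark}\label{rem:compare}
We close by relating our theorems to earlier results and stating their scope.
\begin{enumerate}
\item The standing hypotheses of \cite[Theorem~4.1]{Ou21} are $\abs{\beta_k+\gamma_k/2}+\abs{\gamma_k/2}\le1$ and the summability of $\abs{\alpha_k}$, $\abs{1-\beta_k-\gamma_k}$, and $\norm{\delta_ke_k}$. The first one gives $\gamma_k\le2$ and $\beta_k\le1$. Hence $\abs{\gamma_k-\lambda_k}\le\abs{1-\beta_k-\gamma_k}$, and \eqref{eq:standing} holds.
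\item In cases (i)--(iii) of that theorem, and in \cite{EB92,Ro76}, one has $\liminf_k\tau_k>0$ and $\inf_kc_k>0$. These weak convergence results are contained in Theorem~\ref{thm:relax}, whose condition on $(\lambda_k)_{k\in\NN}$ cannot be weakened.
\item In case (iv) of that theorem, and in \cite[Theorem~3.6]{MX04}, $\sum_k\tau_k=\infty$ and the stepsizes have bounded variation and a positive lower bound. Theorem~\ref{thm:main} replaces these assumptions by $\sup_kc_k<\infty$ and $\sum_k\tau_kc_k^2=\infty$. For $\lambda_k\equiv1$, this series is that of Br\'ezis and Lions \cite{BL78}.
\item Condition \eqref{C2} matters only in infinite dimension. Indeed, \eqref{C1}, \eqref{eq:sums}, and Lemma~\ref{lem:scale} give $\liminf_kr_1(x_k)=0$ for every exact sequence. If $\dim\HH<\infty$, a subsequence therefore converges to a zero, and by \eqref{eq:fejer} so does the whole sequence.
\item We do not classify all parameters that violate \eqref{eq:Q}, that is, those for which $1+c_k$ drops by arbitrarily large factors. For them, \eqref{C1} remains necessary, and condition (iii) of Theorem~\ref{thm:relax} remains sufficient when $\inf_kc_k>0$.
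\end{enumerate}
\end{remark}

\end{document}
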